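\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Computational Complexity of Envy-free Seat Arrangement on Arbitrary Seat Graphs and of Exchange-stable Seat Arrangement on Grid Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em Seat Arrangement Problem}, $n$ agents with preferences over each other are placed on the vertices of a seat graph $G$.
Kawase and Miyazaki proved that deciding the existence of an envy-free arrangement, and of an exchange-stable one, is NP-complete on grid graphs.
We extend the first result to arbitrary seat graphs.
Let $\mu(G)$ be the number of vertices outside a largest module that induces an edgeless graph, a perfect matching, or the complement of either.
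Envy-freeness can be decided in time $n^{\mu(G)+O(1)}$.
For integer preferences encoded in binary, it is NP-complete on every polynomial-time constructible family with $\mu(G)\ge n^{\varepsilon}$, and on every hereditary class with unbounded $\mu$.
For exchange-stability, we show that the Exponential Time Hypothesis excludes running time $2^{o(n\log n)}$ on grid graphs, even with a constant number of preference values. This matches exhaustive search.
\end{abstract}

\section{Introduction}

The {\em Seat Arrangement Problem} \cite{BHJ} asks how to seat $n$ agents on the $n$ vertices of a {\em seat graph}.
Every agent assigns a number to every other agent, and his utility is the total that he assigns to his neighbors.
He {\em envies} another agent if trading seats with that agent would raise his utility.
An arrangement without envy is {\em envy-free}, and one without mutual envy is {\em exchange-stable}.
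The two existence problems are called EFA and ESA.

Their complexity has been determined for one shape of seat graph at a time.
Both are NP-complete on paths and cycles \cite{BCW,CCR}, and Kawase and Miyazaki \cite{KM} proved the same on $\ell\times m$ grids for every $\ell\ge2$.
The reductions depend on the geometry of the graph, so each new shape has needed a new proof.
This raises two questions: which seat graphs are hard, and how hard are they?

{\bf Our contributions.}
We answer the first question for EFA.
Call a set of seats {\em plain} if all its members have the same neighbors outside it, and it induces an edgeless graph, a perfect matching, or the complement of either.
Let $\mu(G)$ count the seats outside a largest plain set.
EFA is solvable in time $n^{\mu(G)+O(1)}$ (Theorem~\ref{thm:easy}).
Our main result (Theorem~\ref{thm:main}) is a converse: a formula with $N$ clauses can be encoded on {\em any} given seat graph with $\mu(G)\ge(N+\log_2 n)^{\kappa}$, where $\kappa$ is an absolute constant.

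Hence EFA is NP-complete on every polynomial-time constructible family with $\mu\ge n^{\varepsilon}$.
This covers every such family of connected graphs of maximum degree at most $n-n^{\varepsilon}$, and every such family of regular graphs of degree between $2$ and $n-3$.
On a hereditary class, EFA is polynomial if $\mu$ is bounded and NP-complete otherwise.
In general the reduction uses numbers with polynomially many bits, so we do not claim strong NP-hardness.
For bounded degree it uses only $0$ and $1$, and so it contains the envy-freeness theorems of \cite{KM}.

We answer the second question for ESA on grids.
Under the Exponential Time Hypothesis (ETH), ESA on $\ell\times m$ grids has no $2^{o(n\log n)}$-time algorithm for any fixed $\ell\ge1$, even with a constant number of preference values (Theorem~\ref{thm:esa}).
Trying all $n!$ arrangements is thus optimal up to a constant in the exponent.
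In the same setting EFA takes only $2^{O(n)}$ time.
We do not classify ESA on all seat graphs.

{\bf Related work.}
Bodlaender et al.~\cite{BHJ} solve EFA on perfect matchings, and Theorem~\ref{thm:easy} is a small extension of their algorithm.
They prove hardness on disjoint triangles, on trees, and on a clique with isolated vertices.
They also prove weak NP-hardness at vertex cover number two, and our Lemma~\ref{lem:judges} is in the spirit of that result.
Ceylan et al.~\cite{CCR} study the parameterized complexity on paths, cycles, stars, cliques and matchings, with isolated seats added.
Berriaud et al.~\cite{BCW} give polynomial algorithms on paths and cycles for boundedly many classes of agents.
Other notions of stability and utility are treated in \cite{ALSV,Gl,Ro}.
Our ESA reduction takes from \cite{KM} an agent $s$ who is forced to be surrounded by special agents.
It takes from Cygan et al.~\cite{Cy} the idea of forming groups of logarithmic size and guessing how often each value is used.

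\section{Preliminaries}

Let $G=(V,E)$ be a seat graph with $n$ vertices, which we call {\em seats}.
We write $N(a)$ and $N[a]$ for open and closed neighborhoods, and $\overline G$ for the complement.
A seat is {\em isolated} if it has no neighbor, {\em universal} if it is adjacent to all other seats, and {\em ordinary} otherwise.

A {\em preference profile} gives an integer $p_i(j)$, encoded in binary, for all distinct agents $i,j$.
The profile is {\em binary} if all values are $0$ or $1$.
In our constructions, unspecified values are $0$.
An {\em arrangement} is a bijection from the $n$ agents to $V$.
Once it is fixed, we identify each agent with his seat, and let $e(i,j)\in\{0,1\}$ indicate adjacency.
The {\em utility} of $i$ is $\sum_{k\ne i}p_i(k)e(i,k)$.
By swapping with $j$, agent $i$ gains
\begin{equation}\label{eq:gain}
\sum_{k\ne i,j}p_i(k)\bigl(e(j,k)-e(i,k)\bigr),
\end{equation}
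and he {\em envies} $j$ if this is positive.
Two agents who envy each other form a {\em blocking pair}.
Complementing $G$ and negating all preferences preserves \eqref{eq:gain}, so we may pass to $\overline G$ when convenient.

A set $M\subseteq V$ is a {\em module} if each seat outside $M$ is adjacent to all or none of $M$.
A module is {\em plain} if $G[M]$ or its complement is edgeless or a perfect matching.
We put $\mu(G)=n-\max\{|M| : M\text{ is plain}\}$, so that $\mu(G)=\mu(\overline G)$.
If $G$ has maximum degree $\Delta$, a plain set of more than $\Delta+2$ seats is a union of components of order at most two.
So $\mu(G)\ge n-\Delta-2$ when there is no such component. In particular, grids have $\mu\ge n-6$.

A {\em constructible family} is a sequence $G_1,G_2,\dots$ where $G_i$ has $n_i\ge i$ seats and can be computed in time polynomial in $i$.
A class is {\em hereditary} if it is closed under taking induced subgraphs.
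When a problem is restricted to a class, membership of the seat graph is a promise.
EFA and ESA are in NP, so only hardness will be discussed.

We use the NP-completeness of Independent Set and of Positive 1-in-3 SAT \cite{GJ}.
The latter asks for an assignment that makes exactly one variable true in each of the given triples.
We also use {\em SAT*}, the restriction of SAT in which clauses have two or three distinct variables, each literal occurs at most twice, and any two clauses share at most one variable.
ETH implies that 3SAT with $N$ clauses has no $2^{o(N)}$-time algorithm \cite{IPZ}.

\begin{proposition}\label{prop:sat}
SAT* is NP-complete. Under ETH it has no $2^{o(N)}$-time algorithm, where $N$ is the number of clauses.
\end{proposition}

\begin{proof}
We use Tovey's construction \cite{To}.
Take a formula with three distinct variables per clause, and repeat each clause three times.
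Replace the $k\ge3$ occurrences of each variable by new variables $\xi_1,\dots,\xi_k$, and add the clauses $\neg\xi_i\vee\xi_{i+1}$ with indices modulo $k$.
This gives an equisatisfiable SAT* formula with linearly many clauses.
\end{proof}

\section{Envy-freeness}

\begin{theorem}\label{thm:easy}
EFA can be solved with $n^{\mu(G)+O(1)}$ arithmetic operations.
\end{theorem}

\begin{proof}
Find a largest plain set $M$ by trying its possible complements in order of size.
We may assume that $G[M]$ is edgeless or a perfect matching.
Try all ways of filling $V\setminus M$, and let $A'$ be the set of remaining agents.
If $G[M]$ is edgeless, all completions are equivalent, and we test one of them.

Otherwise a completion amounts to a pairing of $A'$.
Envy between agents outside $A'$ does not depend on the pairing.
Envy in either direction between $i\in A'$ and an agent outside $A'$ depends only on the partner of $i$.
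Finally, $i$ envies nobody in $A'$ exactly when his partner maximizes $p_i$ on $A'\setminus\{i\}$.
So it suffices to look for a perfect matching among the pairs that pass these tests.
\end{proof}

We say that a profile {\em encodes} an instance of a decision problem on $G$ if it has an envy-free arrangement on $G$ exactly when the instance is a yes-instance.

\begin{theorem}\label{thm:main}
There are a constant $\kappa$ and a polynomial-time algorithm with the following property.
Given a 3SAT formula $\varphi$ with $N\ge2$ clauses and any seat graph $G$ with $\mu(G)\ge(N+\log_2n)^{\kappa}$, it outputs a profile that encodes $\varphi$ on $G$.
If $G$ has maximum degree $\Delta$ and $\mu(G)\ge(N+\Delta)^{\kappa}$, a binary profile can be output.
\end{theorem}

The proof has two parts.
We first try to seat two agents with identical preferences so that their seats are tied for best.
The tie is then an equation which expresses the formula.
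When we cannot do this, $G$ has a rigid structure, and we give direct reductions.
All constructions in the lemmas below take polynomial time.

\medskip
{\bf Balances.}
Fix distinct seats $a,b$.
An {\em option} is a pair $(i,j)$ with $i\in\{a,b\}$, $j\notin\{a,b\}$ and $e(j,i')=e(a,b)$, where $i'$ is the other member of $\{a,b\}$.
Its {\em view} is
\[
S(i,j)=\bigl(N(j)\cup(\{j\}\cap N(i))\bigr)\setminus\{a,b\}.
\]
If the agent at $i$ swaps with $j$, his adjacency to $i'$ is unchanged, and his other new neighbors are the present occupants of $S(i,j)$.

A {\em balance of size $\sigma$} consists of distinct ordinary seats $a,b$, disjoint sets $X,Y\subseteq V\setminus\{a,b\}$ of $\sigma$ ordinary seats each, and integer weights $w$ on $V$ with $w(a)=w(b)=0$, subject to the following conditions.
\begin{itemize}
\item[(B1)] $N(a)\cap(X\cup Y)=X$. The set $N(b)\cap(X\cup Y)$ is either empty (a {\em one-sided} balance) or equal to $Y$ (a {\em two-sided} balance).
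\item[(B2)] $w$ is constant on $X\cup Y$, and $w(N(a))=w(N(b))$.
\item[(B3)] Every view $S$ has $w(S)\le w(N(a))$. In case of equality, $S$ coincides on $X\cup Y$ with $N(a)$ or with $N(b)$.
\end{itemize}
An {\em $f$-near-biclique} is a graph obtained from a complete bipartite graph with sides $V_1,V_2$ by flipping the adjacency of the pairs in a graph $F$ of maximum degree at most $f$. A side may be empty.

\begin{lemma}\label{lem:judges}
A Positive 1-in-3 SAT instance $\psi$ with $m$ variables can be encoded on $G$ if we are given either
\begin{itemize}
\item[(i)] a one-sided balance of size $m+1$, or
\item[(ii)] a two-sided balance of size $(2f+1)m+1$, where some induced $f$-near-biclique contains all ordinary seats of $G$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that $\psi$ has at least one triple.
In case (i), put $\eta=0$.
In case (ii), put $\eta=-1$ and replace $\psi$ by $2f+1$ disjoint copies of itself.
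The agents are $u,v,h$, two agents $x_i,y_i$ for each variable $i$, one dummy for each seat outside $\{a,b\}\cup X\cup Y$, and one extra dummy.
A dummy of a seat inherits the weight $w$ of that seat.
The agents $h,x_i,y_i$ and the extra dummy inherit the common weight of $X\cup Y$.

Consider the following equations, one for each variable $i$ and one for each triple $\{i,j,k\}$:
\begin{equation}\label{eq:system}
z_{x_i}+z_{y_i}-(1+\eta)z_h=0,\qquad z_{x_i}+z_{x_j}+z_{x_k}-(1+2\eta)z_h=0.
\end{equation}
Multiply their left sides by distinct powers of $10$ and add them, to obtain a linear form $c\cdot z$.
For a vector $z$ with entries in $\{-1,0,1\}$, each left side has absolute value at most $4$.
So $c\cdot z=0$ holds exactly when all of \eqref{eq:system} holds.
For $k\ne u,v$ put $q_k=Kw(k)+c_k$, where $K=1+\sum|c_k|$ and dummies have $c_k=0$.
Put $K'=1+\sum|q_k|$. The profile is as follows.
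\begin{center}
\begin{tabular}{l|l}\hline\hline
$u$ and $v$ & $q_k$ for each $k\ne u,v$\\
 & for each other, $K'$ if $e(a,b)=1$ and $-K'$ otherwise\\ \hline
$h$, if $e(a,b)=0$ & $2$ for $u$, and $-1$ for $v$\\ \hline
$h$, if $e(a,b)=1$ & $1$ for $u$, and $-2$ for $v$\\ \hline
dummy of an isolated seat & $-1$ for everyone\\ \hline
dummy of a universal seat & $1$ for everyone\\ \hline
\end{tabular}
\end{center}
Given an arrangement, put $z_k=e(u,k)-e(v,k)$ for $k\ne u,v$.
If $u$ and $v$ swap, they gain $-q\cdot z$ and $q\cdot z$, respectively.

Suppose that $\psi$ has a solution.
Seat $u$ at $a$, $v$ at $b$, $h$ in $X$, the extra dummy in $Y$, and the other dummies at their own seats.
Seat $x_i$ in $X$ and $y_i$ in $Y$ if $i$ is true, and the other way round if $i$ is false.
Everyone except possibly $u$ and $v$ has the largest utility that his preferences allow.
By (B1) the equations \eqref{eq:system} hold, and by (B2) we have $w\cdot z=0$.
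So $u$ and $v$ have equal utility and do not envy each other.
Now let one of them swap with a third agent.
If the swap is not an option, he loses $K'$ and regains less than $K'$.
If its view has weight below $w(N(a))$, he loses at least $K$ and regains less than $K$.
Otherwise his utility is unchanged, by (B3).
Hence the arrangement is envy-free.

Conversely, take an envy-free arrangement.
A dummy of an isolated seat must sit at an isolated seat, or he would envy the occupant of one.
The same applies to universal seats.
Thus all other agents have ordinary seats.
It follows that $e(u,v)=e(a,b)$, since otherwise $u$ would gain by swapping with a neighbor or a non-neighbor of $v$.

We claim that $z_h=1$.
Let $e(u,v)=0$.
Then $h$ is adjacent to $u$, or he would envy a neighbor of $u$.
He is not adjacent to $v$, or he would envy $u$.
Now let $e(u,v)=1$.
Then $h$ is not adjacent to $v$, or he would envy a non-neighbor of $v$.
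He is adjacent to $u$, or he would envy $v$.

Since neither of $u,v$ envies the other, $q\cdot z=0$.
So $K$ divides $c\cdot z$, which forces $c\cdot z=0$ and hence \eqref{eq:system}.
In case (i), this gives $z_{x_i}\in\{0,1\}$ with exactly one $1$ in each triple.
In case (ii), some copy of $\psi$ has no agent that is an $F$-neighbor of $u$ or $v$.
If $u$ and $v$ were on the same side, $z$ would vanish on this copy, whereas each triple must sum to $-1$.
So $z$ is $\pm1$ on the copy, and each triple contains exactly one $1$.
In both cases $\psi$ has a solution.
\end{proof}

\begin{lemma}\label{lem:two}
Let $f\ge1$. Suppose that $G$ consists of an $f$-near-biclique with $|V_1|,|V_2|\ge\sigma+16f^3$, together with some isolated or universal seats.
Then we can find a two-sided balance of size $\sigma$.
\end{lemma}

\begin{proof}
Call a seat {\em noisy} if it has an $F$-neighbor, and call a side noisy if it has more than $f^2+1$ noisy seats.
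At most $f^2+1$ seats are within $F$-distance two of a given seat.
So we can choose $a\in V_1$ and $b\in V_2$ at $F$-distance at least three, each of them noisy if its side is noisy.
Let $R$ consist of the seats within $F$-distance two of $a$ or $b$, and the noisy seats of any side that is not noisy.
The set $R$ and its $F$-neighbors cover at most $4(f^2+1)(f+1)\le16f^3$ seats.
Choose $X\subseteq V_2$ and $Y\subseteq V_1$ among the uncovered seats, and give their members weight $-1$.
An $F$-neighbor of $a$ or $b$ is adjacent in $G$ to both or neither of $a,b$. Give it weight $n$ or $-n$, respectively.
All other weights are $0$.
The seats of $V_1\cup V_2$ are ordinary, and (B1) and (B2) hold.

For (B3), by symmetry consider an option $(a,j)$ with view $S$. Then $j$ is adjacent to $b$.
If $S$ differs from $N(a)$ on a seat of weight $\pm n$, or if $j$ is universal, then $w(S)<w(N(a))$.
Assume neither.
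If $j\in V_2$, then $j$ is an $F$-neighbor of $b$, so $j\in R$.
If $j\in V_1$ and $V_1$ is noisy, take an $F$-neighbor $k$ of $a$.
Either $j=k$, or $e(j,k)=e(a,k)$ and $j$ is an $F$-neighbor of $k$. Again $j\in R$.
Thus in every case $j$ lies in $R$ or is a non-noisy seat of $V_1$.
So $j$ has no $F$-neighbor in $X\cup Y$, and $j\notin X$.
Hence $S\cap(X\cup Y)$ is $X$ or $Y$, and $w(S)=w(N(a))$.
\end{proof}

{\bf Finding one-sided balances.}
Put $L=\lfloor\log_2n\rfloor+2$ and $r=\sigma+4L+3$.
For $W\subseteq V$, let $\Sigma(W)=\{j\in V: W\subseteq N[j]\}$.
The weights in the next lemma first reward adjacency to $W$.
They then charge for every neighbor in a set $C$, and pay a bonus for one seat $t$ that just covers the smallest possible charge.

\begin{lemma}\label{lem:expose}
Let $b$ be a non-isolated seat, and let $W\subseteq N(b)$ with $|W|\le2L$.
Let $C$ be a set of non-isolated seats outside $N[b]$, and let $t\in C$.
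Put $d(j)=|N(j)\cap C|$.
Let $\delta$ be the minimum of $d$ on $\Sigma(W)\cap N(t)$, and let $M$ be the set of minimizers.
Suppose that $M\not\subseteq W$, that $r-1\le\delta\le|C|-r$, and that one of the following holds.
\begin{itemize}
\item[(a)] $N(t)\setminus N[b]\subseteq C$, and moreover $t\notin\Sigma(W)$ or $d(t)\ge\delta$.
\item[(b)] $M\subseteq N(b)$.
\end{itemize}
Then we can find a one-sided balance of size $\sigma$.
\end{lemma}

\begin{proof}
Two seats {\em agree} on a set if they have the same neighbors in it.
We first find $a\in M\setminus W$ and $R\subseteq C\setminus\{a\}$ with $|R|\le4L+1$ such that
\begin{itemize}
\item[($*$)] every $j\in M\cup\{t\}$ that agrees with $a$ on $R\setminus\{j\}$ agrees with $a$ on $C\setminus\{a,j\}$.
\end{itemize}
Start with $M'=M\setminus W$ and $R_0=\emptyset$.
While some $k\in C$ has both neighbors and non-neighbors in $M'\setminus\{k\}$, add $k$ to $R_0$ and replace $M'$ by the smaller of these two classes.
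There are at most $\log_2n$ steps. Choose $a$ in the final $M'$, and note that $a\notin R_0$.
With $R=R_0$, property ($*$) can fail only for $j\in R_0\cup W\cup\{t\}$.
For each such failure, add to $R$ a seat of $C\setminus\{a,j\}$ on which $j$ and $a$ disagree.

Put $C'=C\setminus\{a\}$. Writing $[t\in S]$ for the indicator of $t\in S$, define the additive set functions
\begin{align*}
w_1(S)&=|S\cap W|,\\
w_2(S)&=\delta\,[t\in S]-|S\cap C'|,\\
w_3(S)&=|S\cap R\cap N(a)|-|(S\cap R)\setminus N(a)|-|R\cap N(a)|\,[t\in S].
\end{align*}
Since $|w_2|,|w_3|\le n$, the weight $w=9n^2w_1+3nw_2+w_3$ orders sets lexicographically by $(w_1,w_2,w_3)$.
Both $N(a)$ and $N(b)$ have the triple $(|W|,0,0)$.
By the bounds on $\delta$, we can choose $\sigma$-sets
\[
X\subseteq(C\cap N(a))\setminus(R\cup\{t\}),\qquad Y\subseteq C\setminus(N[a]\cup R).
\]
The seats of $\{a,b\}\cup X\cup Y$ are ordinary, and (B1) and (B2) hold.

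For (B3), let $S=S(i,j)$ be a view.
We may assume $W\subseteq S$, and then $j\in\Sigma(W)$.
If $t\notin S$, then $w_2(S)\le0$.
Equality means that $S\cap C'=\emptyset$. In that case $w_3(S)=0$, and $S$ coincides with $N(b)$ on $X\cup Y$.

Now let $t\in S$. We claim that $|S\cap C'|\ge\delta$, with equality only if $j\in M\cup\{t\}$.
Suppose first that $j=t$.
Then $t\in N(i)$, so $i=a$ and $e(a,b)=e(t,b)=0$.
Thus (a) holds, and $|S\cap C'|=|(N[t]\cap C)\setminus\{a\}|\ge d(t)\ge\delta$.
Suppose next that $j\ne t$.
Then $j\in\Sigma(W)\cap N(t)$, so it suffices to prove $|S\cap C'|\ge d(j)$.
This is immediate unless $a\in N(j)\cap C$.
In that case $e(a,b)=0$, so (a) holds.
As $e(j,a)=1$, the definition of an option gives $i=a$ and $e(j,b)=0$.
Hence $j\in C$ by (a), and $j\in S$ makes up for the loss of $a$. The claim follows.

Therefore $w_2(S)\le0$. Also $w_3(S)\le0$, with equality only if $S\cap R=N(a)\cap R$.
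If $w_2(S)=w_3(S)=0$, then ($*$) shows that $S\cap C'$ and $N(a)\cap C'$ can differ only in $j$.
Both sets have size $\delta$, so they are equal. This proves (B3).
\end{proof}

A {\em fork of size $s$} is a tuple $(a,b,T,Z)$ with the following properties.
The seats $a$ and $b$ are non-isolated, $T$ is a set of $s$ neighbors of $a$, and $Z$ is a set of at least $s^2$ non-isolated seats outside $N[a]$.
Moreover, $T\cup Z$ is disjoint from $N[b]$.

\begin{lemma}\label{lem:halve}
From a fork of size $s\ge32rL$ we can find either a one-sided balance of size $\sigma$, or an independent set $I\subseteq T$ with $|I|\ge s/4$ and the following property.
Every seat with a neighbor in $I$ has at least $r$ neighbors in $I$ or more than $|I|$ neighbors in $Z$.
\end{lemma}

\begin{proof}
We describe a procedure that needs only $s\ge8rL$.
It changes $b$ and maintains a set $W\subseteq N(a)\cap N(b)$, which is initially empty.
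Put $T_b=T\setminus N[b]$ and $Z_b=Z\setminus N[b]$.
A seat is {\em light} if it has fewer than $r$ neighbors in $T_b$ and at most $s$ neighbors in $Z_b$.
A seat $t\in N(a)\setminus N[b]$ is {\em blocked} if it has a light neighbor in $\Sigma(W)$.
To {\em move at} $t$ is to replace $b$ by such a neighbor and add $t$ to $W$.

A move removes at most $r$ seats from $T_b$ and at most $s+1$ from $Z_b$.
So throughout the first $2L$ moves,
\begin{equation}\label{eq:sizes}
|T_b|\ge3s/4,\qquad |Z_b|\ge r.
\end{equation}
Call $k$ {\em dominant} if $N(a)\subseteq N[k]$.
By \eqref{eq:sizes}, dominant seats, including $a$, are not light.

A {\em round} begins with a move at a blocked seat $k\in T_b$.
If $k$ is dominant, the round ends.
Otherwise choose $k'\in N(a)\setminus N[k]$. Then $k'\ne b$, because the new $b$ is adjacent to $k$.
If $k'\in N(b)$, add it to $W$.
If not, move at $k'$ when it is blocked, and {\em halt at} $k'$ when it is unblocked.

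Two non-adjacent members of $W$ both lie outside $\Sigma(W)$.
So after each complete round, all seats of $W\cap\Sigma(W)$ are dominant.
During a round the only possible exception is $k$, which is not adjacent to $k'$.
Hence a move never chooses the new $b$ from $W$, and $W\subseteq N(b)$ is preserved.

We perform the first round if any seat of $T$ is blocked.
We perform further rounds as long as at least $s/2$ seats of $T_b$ are blocked.
To choose $k$ in these rounds, let
\[
\Phi=\{j\in\Sigma(W): |N[j]\cap T|\le s/4\}.
\]
By averaging, some blocked $k\in T_b$ lies in $N[j]$ for at most half of the seats $j\in\Phi$.
Moving at this $k$ at least halves $|\Phi|$.
But $b\in\Phi$ by \eqref{eq:sizes}, and $n<2^{L-1}$.
So there are fewer than $L$ rounds. In particular, \eqref{eq:sizes} always holds and $|W|\le2L$.

At the end, let $C$ be the set of all non-isolated seats outside $N[b]$.
If we halted, let $t=k'$. Otherwise let $t$ be any unblocked seat of $T_b$.
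In the notation of Lemma~\ref{lem:expose}, we have $a\in\Sigma(W)\cap N(t)$ and
\[
r\le\delta\le d(a)\le|C|-|Z_b|\le|C|-r.
\]
A seat $j\in W\cap\Sigma(W)\cap N(t)$ is dominant and lies outside $C$, so $d(j)\ge d(a)$.
Since $a\notin W$, it follows that $M\not\subseteq W$.
Thus Lemma~\ref{lem:expose}(a) gives a balance whenever $t\notin\Sigma(W)$ or $d(t)\ge\delta$.

If we halted, then $k'\notin\Sigma(W)$ and we are done.
Otherwise the set $I$ of unblocked seats in $T_b$ has size at least $s/4$.
We are done if $I\not\subseteq\Sigma(W)$.
We are also done if $I\subseteq\Sigma(W)$ contains two adjacent seats, by taking for $t$ the one with larger $d$.
So assume that $I$ is independent, and run the procedure again on $(a,b,I,Z)$ with the original $b$.
If it performs a round, then $W$ contains a seat of $I$. All other seats of $I$ then lie outside $\Sigma(W)$, and we obtain a balance.
If it performs no round, then no seat of $I$ is blocked at the start, which is the required property.
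\end{proof}

\begin{lemma}\label{lem:fork}
Let $s_1=32rL$ and $s_2=4s_1^2+4$.
From a fork of size $s_2$ we can find a one-sided balance of size $\sigma$.
\end{lemma}

\begin{proof}
We may assume that each use of Lemma~\ref{lem:halve} below returns an independent set.
Applied to the given fork $(a,b,T,Z)$, it returns a set $I$ with $|I|>s_1^2$.

{\bf\boldmath Case 1. Some $t_1\in I$ has a set $T'$ of $s_1$ neighbors in $Z$.}
Apply Lemma~\ref{lem:halve} to the fork $(t_1,b,T',I\setminus\{t_1\})$, and choose $t_2$ in the returned set.
Let $W=\emptyset$, and let $C$ consist of all non-isolated seats outside $N[b]$.
Every neighbor $j$ of $t_1$ or $t_2$ has $d(j)\ge r$.
The seats $t_1,t_2$ are adjacent. Let $t$ be the one with larger $d$.
Then $\delta\le d(t)$ and $r\le\delta\le d(t_1)\le|C|-|I|$.
So Lemma~\ref{lem:expose}(a) applies.

{\bf\boldmath Case 2. Every seat of $I$ has fewer than $s_1$ neighbors in $Z$.}
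Take $I_1\subseteq I$ of size $s_1$, and delete its neighbors from $Z$ to obtain $Z_1$.
Then $|Z_1|\ge s_2^2-s_1^2\ge s_1^2$.
Apply Lemma~\ref{lem:halve} to $(a,b,I_1,Z_1)$ to obtain $I_2$, and choose $t\in I_2$.
Let $j$ be a neighbor of $t$ with the fewest neighbors in $I_2\cup Z_1$.
Since $a$ is a candidate, this number is at most $|I_2|$.
Hence $j$ has at least $r$ neighbors in $I_2$. Let $b'\ne t$ be one of them.
Put $W=\emptyset$ and $C=(I_2\cup Z_1)\setminus\{b'\}$. This set is disjoint from $N[b']$.
Deleting $b'$ lowers the count by one precisely for the neighbors of $b'$, and $j$ is among them.
So $M\subseteq N(b')$ and $r-1\le\delta\le|I_2|-1\le|C|-r$.
Lemma~\ref{lem:expose}(b) applies with $b'$ in place of $b$.
\end{proof}

{\bf Graphs without forks.}
We now describe the remaining graphs and give reductions for them.

\begin{lemma}\label{lem:structure}
For every graph and every $D\ge1$, we can find one of the following in the graph or in its complement:
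\begin{itemize}
\item[(i)] vertices $a,b$ with at least $D$ vertices in $N(a)\setminus N[b]$ and at least $D$ vertices outside $N[a]\cup N[b]$;
\item[(ii)] a representation of the whole graph as a $6D$-near-biclique.
\end{itemize}
\end{lemma}

\begin{proof}
Two vertices $a,b$ divide the others into four classes according to adjacency.
Suppose that (i) fails.
Then either both classes on which $a,b$ differ, or both classes on which they agree, have size less than $D$.
So $N(a)$ differs in at most $2D$ vertices from $N(b)$ or from the complement of $N(b)$.

Fix $b$, and put $\alpha(k)=1$ for $k\in N(b)$ and $\alpha(k)=-1$ otherwise.
Each vertex $j$ then has a sign $\beta(j)$ such that
\begin{equation}\label{eq:sign}
2e(j,k)-1=\beta(j)\alpha(k)
\end{equation}
for all but at most $2D$ vertices $k$.
Let $n_+$ and $n_-$ count the vertices with $\alpha\beta=1$ and $\alpha\beta=-1$.
If $j,k$ are of different kinds, then \eqref{eq:sign} fails for $(j,k)$ or for $(k,j)$.
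Thus $n_+n_-\le2D(n_++n_-)$, and so $\min(n_+,n_-)\le4D$.
Let $\gamma$ be the majority value of $\alpha\beta$.
For each $j$, we get $2e(j,k)-1=\gamma\beta(j)\beta(k)$ for all but at most $6D$ vertices $k$.
This is (ii), with the sides given by $\beta$.
\end{proof}

\begin{lemma}\label{lem:isolated}
Let $(\Gamma,k)$ be an instance of Independent Set with $1\le k\le|V(\Gamma)|$, and let $G$ have at least $|V(\Gamma)|+|E(\Gamma)|$ isolated seats.
Suppose that we are given a seat $a$ of maximum degree $\Delta$ and a set $X$ of $k+1$ neighbors of $a$, such that every seat outside $N[a]$ is adjacent to all or none of $X$.
Then $(\Gamma,k)$ can be encoded on $G$.
\end{lemma}

\begin{proof}
The agents are $u$, $h$, an agent $x_i$ for each vertex of $\Gamma$, an agent $o_{ij}$ for each edge, and $\Delta-k-1$ inner dummies.
Outer dummies bring the total to $n$.
\begin{center}
\begin{tabular}{l|l}\hline\hline
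$u$ & $1$ for everyone\\ \hline
$x_i$ & $-1$ for every edge agent\\ \hline
$o_{ij}$ & $1$ for $x_i$ and $x_j$, $-1$ for $h$, and $-3$ for $u$\\ \hline
outer dummy & $-1$ for $u$\\ \hline
\end{tabular}
\end{center}
Given an independent set of size $k$, seat its agents and $h$ in $X$.
Seat $u$ at $a$ and the inner dummies in $N(a)\setminus X$.
Put the other vertex agents and all edge agents on isolated seats, and the outer dummies on the remaining seats.
Agent $o_{ij}$ has utility $0$, and would have negative utility in $N(a)$.
Anywhere else he would be adjacent to all or none of $X$, and would get at most $0$.
Everyone else has the best utility available to him in $G$.

Conversely, take an envy-free arrangement.
All utilities are nonnegative, because an isolated seat exists.
So no vertex agent is adjacent to an edge agent, and $u$ is adjacent to no edge agent and no outer dummy.
Agent $u$ has $\Delta$ neighbors, or he would envy the agent at $a$.
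Hence at least $k$ vertex agents are adjacent to $u$.
If two of them formed an edge $ij$, then $o_{ij}$ would have utility $0$ and would get at least $1$ at the seat of $u$.
So they form an independent set.
\end{proof}

For $B\ge2$, call $G$ {\em $B$-sparse} if it has a set $H$ of at most $B$ {\em hubs} such that $G'=G-H$ has maximum degree at most $B$, and all but at most $B$ seats of $G'$ are adjacent to every hub.
Let $\nu_1,\nu_2,\nu_3$ count the seats in components of $G'$ of order one, two, and at least three.
Consider the components all of whose seats are adjacent to every hub.
Those of order one form a plain set, and so do those of order two. Therefore
\begin{equation}\label{eq:mu}
\mu(G)\le3B+\nu_3+\min(\nu_1,\nu_2).
\end{equation}

\begin{lemma}\label{lem:sparse}
A SAT* formula with $N$ clauses can be encoded on any $B$-sparse graph $G$, given with its hubs, for which $\mu(G)$ exceeds a fixed polynomial in $B$ and $N$.
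The profile is binary if there are no hubs.
\end{lemma}

\begin{proof}
We will choose a polynomial $\tau$ in $B$ and $N$, and then a polynomial $\tau'$.
By \eqref{eq:mu} we may assume that $\nu_3\ge\tau$ (Case 1), or that $\nu_3<\tau$ and $\nu_1,\nu_2\ge\tau'$ (Case 2).

Call a seat {\em lonely} if it is isolated in $G'$.
The {\em exceptional} seats are the hubs, the seats not adjacent to every hub, and, in Case 2 only, the seats counted by $\nu_3$.
Their number is at most $\omega$, where $\omega=2B$ in Case 1 and $\omega=2B+\tau$ in Case 2.
Put $\lambda=(\omega+B+1)(B+1)+1$.

We use $\lambda$ disjoint copies of the gadget below. Let $\alpha$ be the number of agents in one copy.
We add $\nu_1+\lambda\alpha$ {\em fillers} shared by all copies, one agent $g$, and dummies up to a total of $n$.
An agent gives value $1$ to the agents he {\em likes}.
If $H\ne\emptyset$, every gadget agent also gives $-n$ to $g$.
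Below, $c$ and $c'$ are clauses, $\xi$ is a variable, and $l$ is a literal.
\begin{center}
\begin{tabular}{c|l|l}\hline\hline
Case & agent & likes\\ \hline
1 & $x_c$ & $y_\xi$ for each variable $\xi$ of $c$\\
 & $y_\xi$ & all fillers, and $x_c$ for each $c$ involving $\xi$\\
 & observer of $\{c,c'\}$ & $x_c$, $x_{c'}$, and his own partner\\ \hline
2 & $x_c$ & $z_c$, and $y_{c,l}$ for each $l\in c$\\
 & $z_c$ & all fillers\\
 & $y_{c,\neg\xi}$ (for $\neg\xi\in c$) & his own partner, and every $y_{c',\xi}$\\
 & $y_{c,\xi}$ (for $\xi\in c$) & nobody\\ \hline
\end{tabular}
\end{center}
In Case 1, each pair of clauses containing opposite literals has $2B+1$ observers.
Partners are further gadget agents, who like nobody.

A {\em site} is a path in $G'$ without exceptional seats, having three seats in Case 1 and two in Case 2.
We need $3\lambda\alpha+1$ sites at pairwise distance at least three in $G'$, and in Case 2 we also need $\nu_1\ge\lambda\alpha$.
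In a greedy choice of sites, each exceptional seat and each earlier site rules out $O(B^4)$ starting seats.
So polynomials $\tau$ and $\tau'$ suffice, chosen in this order.

Suppose that the formula is satisfiable, and let each clause choose a true literal.
In every copy, put each of the following groups on a site of its own.
\begin{itemize}
\item Case 1. Agent $y_\xi$ sits in the middle of a site. Next to him sit the at most two agents $x_c$ whose clauses chose a literal of $\xi$, or one filler if there are none. Each observer sits next to his partner.
\item Case 2. Agent $x_c$ sits with $y_{c,l}$ for the chosen $l$, and $z_c$ sits with a filler. For each true $\xi$, every $y_{c,\neg\xi}$ sits with his partner. All other gadget agents take lonely seats.
\end{itemize}
The unused fillers occupy the vacant lonely seats.
At most $2\lambda\alpha$ of them are left over. They and $g$ get one site each, and dummies take all remaining seats.

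A gadget agent who moved to a hub would be adjacent to $g$ and have negative utility.
By moving within $G'$, he can become adjacent to liked agents from at most one site, and to none on lonely seats.
So it suffices to check that no site holds more agents whom he likes than he has as neighbors now.
In Case 1, two clause agents on one site chose the same literal, and their clauses share no other variable.
So no observer likes both, and the only $y_\xi$ who likes both sits between them.
In Case 2, nobody likes two agents on one site. Moreover, for false $\xi$, everyone liked by $y_{c,\neg\xi}$ is lonely.
In both cases, all other agents who like somebody have a liked neighbor.
Hence the arrangement is envy-free.

Conversely, take an envy-free arrangement.
The {\em bad} seats are the exceptional ones and, if $g$ sits in $G'$, the seats in his closed $G'$-neighborhood.
A seat is {\em clean} if it is not bad and has no bad $G'$-neighbor.
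Fewer than $\lambda$ seats are not clean.
So some copy of the gadget sits entirely on clean seats, and some filler has a clean, non-lonely seat.
We consider only this copy.

Let the {\em score} of an agent be the number of his $G'$-neighbors whom he likes.
A swap between two seats that are not bad does not change adjacency to $g$ or to the hubs, so his gain equals the change in his score.
Consequently, an agent has positive score if he likes somebody on a clean, non-lonely seat.
Otherwise he would envy a $G'$-neighbor of that seat.

In Case 1, each $y_\xi$ has positive score and so is not lonely.
Thus each $x_c$ is adjacent to some $y_\xi$ whom he likes. Let $c$ choose its literal of $\xi$.
Suppose that $c$ and $c'$ choose opposite literals of $\xi$.
One of their $2B+1$ observers is adjacent to neither $x_c$ nor $x_{c'}$.
His score is at most $1$, and it would be at least $2$ at the seat of $y_\xi$, a contradiction.

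In Case 2, clean seats have at most one $G'$-neighbor.
Each $z_c$ has positive score, so he is paired with a filler.
Then $x_c$ has positive score, so he is paired with some $y_{c,l}$. Let $c$ choose $l$.
If $c$ chooses $\neg\xi$ and $c'$ chooses $\xi$, then $y_{c,\neg\xi}$ has score $0$ although $y_{c',\xi}$ is not lonely, a contradiction.

In both cases the chosen literals are consistent, and the formula is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convert $\varphi$ into a SAT* formula, a Positive 1-in-3 SAT instance with $m$ variables, and an Independent Set instance $(\Gamma,k)$.
It suffices to encode any one of them.
The assertion about binary profiles is Lemma~\ref{lem:sparse} with no hubs.

For the main assertion, complement $G$ if necessary so that it has no universal seat.
Let $V^\circ$ be the set of non-isolated seats.
Since $V\setminus V^\circ$ is plain, $|V^\circ|\ge\mu(G)$.
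Take $s_2$ from Lemma~\ref{lem:fork} for $\sigma=m+1$, and put
\[
D=s_2^2,\quad f=6D,\quad\theta=(2f+1)m+1+16f^3,\quad\theta'=|V(\Gamma)|+|E(\Gamma)|.
\]
Apply Lemma~\ref{lem:structure} to $G[V^\circ]$.
Outcome (i) gives a fork of size $s_2$ in $G$ or in $\overline G$, as $\overline G$ has no isolated seat.
Then Lemmas~\ref{lem:fork} and~\ref{lem:judges} finish the proof.
In outcome (ii), there is $G^*\in\{G,\overline G\}$ such that $G^*[V^\circ]$ is an $f$-near-biclique, say with $|V_1|\le|V_2|$.
We use the first of the following cases that applies.
\begin{enumerate}
\item If $|V_1|\ge\theta$, apply Lemmas~\ref{lem:two} and~\ref{lem:judges} to $G^*$.
\item If $G^*=G$ and $V_1=\emptyset$, then $G$ has maximum degree at most $f$. Apply Lemma~\ref{lem:sparse}.
\item If $|V\setminus V^\circ|<\theta'$, then $G^*$ is $(\theta f+\theta')$-sparse. The hubs are $V_1$ if $G^*=G$, and $V\setminus V_2$ otherwise. Apply Lemma~\ref{lem:sparse}.
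\item Otherwise $G$ has at least $\theta'$ isolated seats.
It also has a seat of degree at least $|V_2|-f-1$, which lies in $V_1$ if $G^*=G$ and in $V_2$ if not.
So a seat $a$ of maximum degree has at most $\theta+f$ non-neighbors in $V^\circ$.
Choose $k+1$ seats of $V_2$ that avoid $a$, these non-neighbors, and their $F$-neighbors.
Apply Lemma~\ref{lem:isolated} with these seats as $X$.
\end{enumerate}
Each case only requires $\mu(G)$ to exceed a fixed polynomial in $N$ and $\log_2n$. This determines $\kappa$.
\end{proof}

\begin{corollary}\label{cor:classes}
The following statements hold for EFA.
\begin{itemize}
\item[(i)] It is NP-complete on every constructible family with $\mu(G_i)\ge n_i^{\varepsilon}$ for some fixed $\varepsilon>0$ and all large $i$. If the degrees are bounded, this holds for binary preferences.
\item[(ii)] It takes quasi-polynomial time on a family with $\mu(G_i)\le(\log n_i)^{O(1)}$. Under ETH, it has no quasi-polynomial algorithm on a constructible family where $\mu(G_i)$ eventually exceeds every fixed power of $\log n_i$.
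\item[(iii)] On a hereditary class, it is polynomially solvable if $\mu$ is bounded, and NP-complete otherwise.
\end{itemize}
\end{corollary}

\begin{proof}
The algorithms come from Theorem~\ref{thm:easy}.
For (i), apply Theorem~\ref{thm:main} to $G_i$, where $i$ is a sufficiently large polynomial in $N$.
For (ii), suppose that inputs of length $x$ can be solved in time $2^{O((\log x)^d)}$, where $d\ge1$.
Take $i=\lceil2^{N^{1/(2d)}}\rceil$.
Theorem~\ref{thm:main} applies to $G_i$ for large $N$, and we solve 3SAT in time $2^{O(\sqrt N)}$.

For (iii), let $\mu$ be unbounded.
It suffices to find inside the class a constructible family whose $j$th graph has $O(j)$ seats and $\mu\ge j-1$.

Suppose first that, for every $k$, some graph in the class has a seat with at least $k$ neighbors and at least $k$ non-neighbors.
Apply Ramsey's theorem and its bipartite version.
For every $j$, the class then contains a graph consisting of a seat $a$, a set $X$ of $j$ neighbors of $a$, and a set $Y$ of $j$ non-neighbors.
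Here each of $X,Y$ is a clique or an independent set, and all or no edges join $X$ to $Y$.
One of these eight types occurs for infinitely many $j$, and hence for all $j$.
A plain set meeting both $X$ and $Y$ contains $a$, and then it has at most one seat in $X$ or at most one in $Y$.
So $\mu\ge j-1$.

Otherwise there is $k$ such that every seat has fewer than $k$ neighbors or fewer than $k$ non-neighbors.
Partition the seats of a graph into these two kinds.
There are at most $kn$ pairs of seats of different kinds, so one kind has at most $2k$ seats.
Thus the graph or its complement is $2k^2$-sparse.
By \eqref{eq:mu}, either $\nu_3$ or $\min(\nu_1,\nu_2)$ is unbounded.
Choosing distant sites shows that the class contains, for all $j$, one fixed type among $jP_3$, $jK_3$, $jK_2+jK_1$ and their complements.
Here $P_3$ is the path on three seats. Each of these graphs has $\mu\ge j-1$.
\end{proof}

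\section{Exchange-stability}

\begin{theorem}\label{thm:esa}
Let $G_1,G_2,\dots$ be a constructible family without isolated seats.
\begin{itemize}
\item[(i)] If $G_i$ has maximum degree at most $n_i^{1/4}$ for all large $i$, then ESA is NP-complete on the family.
\item[(ii)] If the degrees are bounded and $n_{i+1}=O(n_i)$, then under ETH there is no $2^{o(n\log n)}$-time algorithm for ESA on the family, even when the preference values come from a fixed finite set.
\end{itemize}
Both parts apply to $\ell\times m$ grids for every fixed $\ell\ge1$, and to square grids.
\end{theorem}

We reduce through an intermediate problem.
There are $k$ {\em players} and $k'\ge k$ {\em cards}, and each player and each card has a label.
A card may {\em threaten} some players whose label differs from its own.
A {\em deal} gives each player a card with his label, and may give the same card to several players.
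It is {\em peaceful} if there are no two players each of whom holds a card threatening the other.

\begin{lemma}\label{lem:cards}
Let $G$ have no isolated seats, maximum degree $\Delta$, and $n\ge10\Delta^3k'$.
In polynomial time we can construct a profile with values of magnitude $O(\Delta^3)$ and the following properties.
If some peaceful deal uses distinct cards, then an exchange-stable arrangement exists.
If an exchange-stable arrangement exists, then some deal is peaceful.
\end{lemma}

\begin{proof}
The agents are $s$, $t_1,\dots,t_\Delta$, the players, the cards, and dummies.
Put $K=\Delta(\Delta^2+1)+1$.
\begin{center}
\begin{tabular}{l|c|l}\hline\hline
 & for $s$ & other nonzero values\\ \hline
$s$ & & $\Delta+1$ for each player, and $-1$ for each $t_i$\\ \hline
$t_i$ & $K$ & $-1$ for each player\\ \hline
player & $-K$ & $1$ for each $t_i$, $\Delta$ for each card with his label,\\
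 & & and $\Delta^2+1$ for each card threatening him\\ \hline
card & $-K$ & $-1$ for each player with a different label\\ \hline
dummy & $-K$ & \\ \hline
\end{tabular}
\end{center}

Suppose that a peaceful deal uses distinct cards.
Fix a seat $a$.
We choose an induced matching of $k'+\Delta$ edges, all at distance at least three from $a$.
To do so, repeatedly take a seat at distance at least four from $a$ and at least three from the earlier edges, together with any neighbor of it.
Fewer than $2\Delta^3+4\Delta^2(k'+\Delta)\le n$ seats are ever excluded.

Seat $s$ at $a$ and fill $N(a)$ with agents $t_i$.
Seat each player with his card on an edge of the matching.
Give every unused card and unused $t_i$ an edge of its own, and fill the remaining seats with dummies.
Cards, dummies and the neighbors of $s$ have their largest possible utility.
The other $t_i$ envy only neighbors of $s$.
So a blocking pair can involve only $s$ and players.
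A player has utility $\Delta$ and would get at most $\Delta$ at $a$.
He envies another player only if that player's card threatens him.
Since the deal is peaceful, there is no blocking pair.

Conversely, take an exchange-stable arrangement.
All neighbors of $s$ are among the $t_i$.
Indeed, if some other agent were adjacent to $s$, then some $t_i$ would not be, and these two would form a blocking pair by the choice of $K$.

Next, no card and no $t_i$ is adjacent to a player to whom it gives $-1$.
Such an agent would gain by swapping with $s$, and $s$ would gain at least $(\Delta+1)-(\Delta-1)>0$.
In particular, no player is adjacent to any $t_i$.

Every player is adjacent to a card.
Otherwise, by swapping, he and $s$ would each gain at least the degree of the seat of $s$, which is positive.
Deal to each player an adjacent card. It has his label, by the previous paragraph.
Every player has utility at most $\Delta^2$.
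He would get at least $\Delta^2+1$ at the seat of a player whose card threatens him.
Since there is no blocking pair, the deal is peaceful.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:esa}]
Take a SAT* formula with $N$ clauses.

For (i), make each clause a player with a label of its own, and give this label to one card for each literal of the clause.
A card threatens the clauses that contain the opposite literal.
Two clauses share at most one variable, so peaceful deals are exactly the consistent choices of one literal per clause.
Every deal uses distinct cards.
Lemma~\ref{lem:cards} applies once $n^{1/4}\ge30N$.

For (ii), we let one player represent $\Theta(\log N)$ clauses.
Join two clauses if they contain opposite literals. This {\em conflict graph} has maximum degree at most $6$.
We label its vertices so that adjacent clauses have different labels and each pair of labels occurs on at most one edge.
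Such a labeling is called a harmonious coloring (see \cite{LM}), and it can be found greedily.
Put $h=\lceil\sqrt N\rceil$ and use each label at most $h$ times.
When labeling a clause, avoid
\begin{itemize}
\item the at most $h$ labels already used $h$ times,
\item the at most $36$ labels within distance two of the clause, and
\item for each labeled neighbor, the at most $6h$ labels that already share an edge with its label.
\end{itemize}
So $O(\sqrt N)$ labels suffice.

Put $\beta=\lfloor\frac14\log_3N\rfloor$, assuming $N\ge81$.
Cut each label class into as few lists of at most $\beta$ clauses as possible.
These lists are the players, and their number is $k=O(N/\log N)$.
A {\em card type} consists of a label and a sequence in $\{1,2,3\}^{\beta}$.
It tells a player with that label which literal to choose from each of his clauses, with $3$ read as $2$ in a clause of size two.
There are $O(N^{3/4})$ types.

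Threats are defined for each ordered pair $(c,c')$ of adjacent clauses.
A card with the label of $c'$ threatens the owner of $c$ if, in the hands of the owner of $c'$, it would choose from $c'$ the literal whose opposite lies in $c$.
There are no other threats.
Suppose that two players hold cards threatening each other.
Then each of them owns an endpoint of an edge carrying their two labels.
There is only one such edge, so they own its two endpoints and have chosen opposite literals.
Conversely, a choice of opposite literals produces mutual threats.
Hence a deal is peaceful exactly when its choices are consistent.

Enumerate all multisets of $k$ card types. There are at most $(k+1)^{O(N^{3/4})}=2^{o(N)}$ of them.
For each multiset, apply Lemma~\ref{lem:cards} with $k'=k$ to the first sufficiently large graph of the family. It has $n=O(k)$ seats.
If the formula is satisfiable, some multiset admits a peaceful deal with distinct cards, and its instance has an exchange-stable arrangement.
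If the formula is unsatisfiable, no instance has one.
Since $n\log n=O(N)$, an algorithm with running time $2^{o(n\log n)}$ would solve SAT* in time $2^{o(N)}$, contrary to Proposition~\ref{prop:sat}.
\end{proof}

The analogue of part (ii) fails for EFA on $\ell\times m$ grids with fixed $\ell$ and a fixed finite set of values.
There are only $2^{O(n)}$ ways to guess the utilities of all agents.
Given a guess, we must check for each seat $j$ that its occupant has his guessed utility, and that nobody would exceed his own guess by swapping with $j$.
Both tests depend only on the occupants of $N[j]$.
So we can fill the grid column by column, remembering the set of seated agents and the last two columns.
This takes $2^{O(n)}$ time in total.

\section{Conclusion}

The parameter $\mu$ separates the easy from the hard seat graphs for EFA, and it gives an exact dichotomy on hereditary classes.
For ESA on grids, exhaustive search is optimal under ETH up to a constant in the exponent.
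It remains to decide whether Theorem~\ref{thm:main} holds with polynomially bounded preference values, and whether the term $\log_2 n$ can be removed from its hypothesis.
An analogue for ESA would need a different parameter, because ESA is already NP-complete on perfect matchings \cite{BHJ}.

\end{document}
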